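# The Fan-in of Simplex Memory Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A simplex memory neural network (SMNN) of $n$ synchronously updated neurons retrieves its pattern from every state with at most $t$ errors and falls silent from every other state. We ask how many inputs its neurons need when retrieval may take any number of steps. For patterns of weight at least $2t+3$, bounded fan-in suffices if $t=1$ or $2$. In contrast, every capacity $3\le t\le n/2$ forces some neuron to have at least $c\sqrt n$ inputs, with $c>0$ absolute, even if neurons may use arbitrary Boolean rules. For fixed $t\ge4$ and the same patterns, the least fan-in with arbitrary rules is $\Theta(n^{1-1/(t-2)})$. With threshold neurons and possibly asymmetric weights, it lies between this order and $O(n^{1-1/t})$. It follows that no family of synchronous Boolean networks of fan-in $o(\sqrt n)$ classifies density perfectly.

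## 1. INTRODUCTION

A basic question about a model of memory is how much wiring it needs. Ma (1997) proposed that each pattern is held by its own local network, the SMNN, which recalls the pattern from a Hamming ball of radius $t$ and rejects every other state. In his construction, each neuron that is active in the pattern reads all the other neurons. Sparse networks can correct many errors (Komlós & Paturi, 1993; Chaudhuri & Fiete, 2019), so one might expect a sparse SMNN to exist, perhaps at the price of slow retrieval. But a SMNN must also distinguish $t$ errors from $t+1$, and any neuron that it uses for counting may itself start in error.

The closest earlier work concerns density classification, in which a network must converge to the uniform state of its initial majority. This is the case of the all-one pattern with $n=2t+1$. Land and Belew (1995) proved that no two-state cellular automaton does this for all sizes, and Capcarrère and Sipper (2001) derived conservation of density as a necessary condition. These results concern one rule repeated on a lattice. Balbi, Perrot, Rolland and Ruivo (2026) constructed solutions on other graphs with the local majority rule, and left open whether such networks can have bounded in-degree.

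A related problem is to compute majority by two layers of majority gates of small fan-in (Kulikov & Podolskii, 2017). Hrubeš, Natarajan Ramamoorthy, Rao and Yehudayoff (2019) obtained a linear lower bound for it from a lemma of Hegedűs (2010), which we also use. Those bounds restrict the fan-in of the output gate and do not apply here, since the identity map already preserves the majority with fan-in one. Our task is to show that a sparse map which preserves a ball and its complement cannot drive the whole ball to its centre.

This article determines the order of the least fan-in for every fixed $t\ge1$ when arbitrary Boolean neurons are allowed, for patterns in Ma's range of weights. It also proves a polynomial lower bound for every pattern and all $3\le t\le n/2$, which answers the question of Balbi et al. in the negative. Throughout, updating is synchronous and errors are counted on all $n$ neurons, as in Ma's definition.

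## 2. THE MATHEMATICAL MODEL OF SPARSE SMNNs

A *Boolean network* is a map $F:\{0,1\}^n\to\{0,1\}^n$, iterated in discrete time. Let $I_i\subseteq[n]=\{1,\dots,n\}$ be the set of coordinates on which $F_i$ depends. We say that neuron $i$ *reads* the members of $I_i$, and put

$$D_i=|I_i|,\qquad D=\max_iD_i,\qquad L=\sum_iD_i .$$

Thus $D$ is the fan-in and $L$ is the number of synapses. We write $d(X,U)$ for Hamming distance, $d(U)$ for Hamming weight, and $O$ for the zero state.

**DEFINITION 1.** A pattern $U$ has *exact capacity* $t$ in $F$ if $F(U)=U$ and the trajectory of a state $X$ reaches $U$ precisely when $d(X,U)\le t$.

**DEFINITION 2.** If, in addition, $O$ is stable and all other trajectories reach $O$, then $F$ is a *Boolean SMNN* of $U$ with capacity $t$. It is a *SMNN* if its rules are threshold functions with a zero-diagonal weight matrix.

We describe a state $X$ by its *error set* $A=\{i:x_i\ne u_i\}$, and let $G(A)$ be the error set of $F(X)$. Neuron $i$ *responds to* $A$ if $i\in G(A)$. Whether it does depends only on $A\cap I_i$. The error set of $U$ is empty, and that of $O$ is $K=\{i:u_i=1\}$. Passing to error sets complements some inputs and outputs, which preserves threshold functions and the positions of their nonzero weights.

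Put

$$k=t+1,\qquad \ell=\max(2,\,t-2).$$

For the rest of this section, fix $t\ge1$ and let $n$ be large in terms of $t$. Assume $d(U)\ge2t+3$, which is Ma's condition $t<d(U)/2-1$. Implied constants depend only on $t$.

Our network carries errors along a tree of relays without changing their number, up to a ceiling of $k$. An error that reaches a special neuron $z$ triggers a test of all the others. Once $k$ errors have been collected, a latch drives the network to $O$.

In *Case I*, $d(U)\ge n/2$, put $H=K$. In *Case II*, $d(U)<n/2$, put $H=[n]\setminus K$. Let $g=100k^2$. Choose the latch $R\subseteq K$ of size $k(g+k)$ in Case I and of size $2k+1$ in Case II.

*The relays.* In $H\setminus R$ choose disjoint layers $\Lambda_1,\dots,\Lambda_h$ and a root $T=\Lambda_{h+1}=\{z_1,\dots,z_k\}$, with sizes given below. Put

$$z=z_1,\qquad V=[n]\setminus\{z\},\qquad \Lambda_0=V\setminus(\Lambda_1\cup\dots\cup\Lambda_h).$$

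Divide $\Lambda_0$ into $\lceil n/g\rceil$ groups, and each $\Lambda_s$ with $1\le s\le h$ into $\lceil|\Lambda_s|/g\rceil$ groups, all of size at most $g$. For every group $\Gamma$ of $\Lambda_s$ and every $1\le j\le k$, the layer $\Lambda_{s+1}$ has a neuron that responds precisely when

$$z\notin A\quad\text{and}\quad|A\cap\Gamma|\ge j. \tag{1}$$

Here $h\ge1$ is the first index with $|\Lambda_h|\le g$, and $z_j$ is the $j$th neuron for the single group $\Lambda_h$. There are two exceptions to eqn (1).

- The neuron $z$ responds precisely when $A$ meets $\Lambda_h$.
- In Case II, fix distinct $r_1,\dots,r_k\in R$ and replace each neuron of $\Lambda_1$ by $k$ neurons. The $i$th of these requires, besides (1), that $r_1,\dots,r_{i-1}\in A$ and $r_i\notin A$.

Thus $|\Lambda_1|\le k^2\lceil n/g\rceil\le n/50$. Each of $\Lambda_2,\dots,\Lambda_h$ is at most half as large as its predecessor, so $\Lambda_1,\dots,\Lambda_h$ use at most $n/25$ neurons.

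*The detectors.* Put $\Gamma_*=(\Lambda_h\cup T)\setminus\{z\}$. A *test* is a list of at most $n/5$ Boolean functions $\varphi_e$ of a set $B\subseteq V$. Each $\varphi_e$ depends only on $B\cap J_e$, where $J_e\subseteq V$ and $|J_e|\le n/5$. Their sum $Q$ must satisfy

$$Q(B)\ge k\ \text{ if }|B|\ge t,\qquad Q(B)\le t\ \text{ if }|B|<t, \tag{2}$$

$$Q(B)\le|B|\ \text{ if }|B|<t\text{ and }B\text{ is empty or meets }\Gamma_*. \tag{3}$$

Given a test, assign to each $\varphi_e$ its own *detector* in $H$, outside $R$, $J_e$ and $\Lambda_1\cup\dots\cup\Lambda_{h+1}$. This can be done greedily, because $n/2-n/25-n/5-O(1)>n/5$. The detector responds precisely when

$$z\in A\quad\text{and}\quad\varphi_e(A\setminus\{z\})=1. \tag{4}$$

*The remaining neurons.* These include $R$. A remaining neuron outside $K$ never responds. A remaining neuron $i\in K$ responds precisely when

$$|(A\cap(R\cup T))\setminus\{i\}|\ge k. \tag{5}$$

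*A modification in Case I.* Writing $[\cdot]$ for an indicator, replace (1) by

$$|A\cap\Gamma|-g[z\in A]+|A\cap R|/k\ge j, \tag{6}$$

with the second term omitted for $z$ itself. Call $\varphi_e$ a *counting function* if it has the form $[\,|B\cap J_e|\ge j\,]$ with $1\le j\le k$. For such a function, replace (4) by

$$|A\cap J_e|-n[z\notin A]+|A\cap R|/k\ge j. \tag{7}$$

Any other detector responds when (4) holds or $R\subseteq A$.

No neuron reads itself. The conjunction of a threshold function with literals is a threshold function, so all rules are threshold functions if the test consists of counting functions. Apart from the sets $J_e$, each rule involves $O(1)$ neurons. Hence

$$D\le\max_e|J_e|+O(1),\qquad L\le\sum_e|J_e|+O(n). \tag{8}$$

**THEOREM 1.** *Fix $t\ge1$, let $n$ be sufficiently large, and let $d(U)\ge2t+3$. Then $U$ has the following networks with capacity $t$.*

*(a) For every integer $m$ with $10t\le m\le(n/(10k))^{1/t}$, a SMNN with $D=O(n/m)$ and $L=O(nm^{t-1})$. In particular, $D=O(n^{1-1/t})$ is attainable.*

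*(b) If $t=2$, a SMNN with $D=O(1)$.*

*(c) If $t\ge3$, for every integer $m$ with $10t\le m\le(n/(10k))^{1/\ell}$, a Boolean SMNN with $D=O(n/m)$ and $L=O(nm^{\ell-1})$. In particular, $D=O(n^{1-1/\ell})$ is attainable.*

*Proof.* We first show that every test gives a Boolean SMNN. Call an error set $A$ *lost* if $|A\cap(R\cup T)|\ge k$.

(1) *The case of a lost set.* Fix $k$ members of $A\cap(R\cup T)$. By eqn (5), all neurons of $R$ other than these respond, and there are at least $k+1$ such neurons. One step later the error set contains $R$, and it contains $R$ forever after. From then on, a remaining neuron responds precisely when it belongs to $K$.

In Case I, eqn (6) makes all of $\Lambda_1,\dots,\Lambda_h,T$ respond, including $z$, and one step later all detectors respond. These neurons all lie in $K$. In Case II, $\Lambda_1$ stops responding because $r_1,\dots,r_k$ are all in error. Then $\Lambda_2,\dots,\Lambda_h,T$ and the detectors stop in turn. These neurons all lie outside $K$. In both cases the error set becomes $K$ and stays there.

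(2) *The case of a set that is not lost.* No remaining neuron responds. Since $|A\cap R|<k$, the modification of Case I has no effect. In Case II, exactly one of the $k$ replacements responds when eqn (1) holds, and none responds otherwise.

If $z\notin A$, each group $\Gamma$ produces $\min(k,|A\cap\Gamma|)$ errors in the next layer, and nothing else responds. The groups partition $V$, so

$$\min(k,|G(A)|)=\min(k,|A|). \tag{9}$$

If $z\in A$, then $G(A)$ consists of $Q(A\setminus\{z\})$ detectors, together with $z$ if $A$ meets $\Lambda_h$. By eqns (2), (3) and (9), every set that is not lost satisfies

$$|G(A)|\le t\iff|A|\le t. \tag{10}$$

(3) *The case of a trajectory that is never lost.* While $z$ is absent, errors advance one layer per step, so a nonempty error set eventually contains $z$. The next set consists of detectors and possibly $z$. If it contains $z$, the following set consists of detectors only. So the trajectory reaches a set $A$ of detectors, possibly empty.

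If $A$ is nonempty, it lies in $\Lambda_0$ and its errors advance together. After $h+1$ steps the error set is $\{z_1,\dots,z_\sigma\}$, where $\sigma=\min(k,|A|)$. This set is not lost, so $\sigma=|A|\le t$. By eqn (3), the next set consists of at most $\sigma-1$ detectors. Repeating this, the trajectory reaches the stable set $\varnothing$.

A set with at most $t$ elements is not lost. By eqn (10), its trajectory is never lost, so it ends at $\varnothing$. A trajectory starting with more than $t$ errors cannot reach $\varnothing$ without becoming lost, again by eqn (10). It therefore becomes lost and ends at $K$. Thus the network is a Boolean SMNN.

It remains to supply the tests. For (a) and (c), divide $V$ into $m$ parts of size at most $2n/m$.

For (a), take $k$ copies of $[\,|B\cap J|\ge t\,]$ for every union $J$ of $t$ parts. There are at most $km^t\le n/5$ functions, and $|J|\le2tn/m\le n/5$. Their sum is zero if $|B|<t$ and at least $k$ otherwise.

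For (b), divide $V$ into $\Gamma_*$ and at most $\lceil n/g\rceil$ further parts of size at most $g$. For each part $J$, take two copies of $[\,|B\cap J|\ge1\,]$ and two copies of $[\,|B\cap J|\ge2\,]$, but delete one copy of $[\,|B\cap\Gamma_*|\ge1\,]$. Then $Q(\varnothing)=0$, a singleton gives $1$ in $\Gamma_*$ and $2$ elsewhere, and every larger set gives at least $3$.

For (c), define the *type* of an $\ell$-subset of $V$ to be the multiset of parts containing its elements. For every type and every $1\le j\le k$, take $\mu$ copies of the function "$B$ has at least $j$ subsets of this type". Here $\mu=2$ if $t=3$, and $\mu=1$ otherwise. There are at most $2km^\ell\le n/5$ functions, each depending on at most $2\ell n/m\le n/5$ neurons, and

$$\mu\min\left\{k,\binom{|B|}{\ell}\right\}\le Q(B)\le\mu\binom{|B|}{\ell}.$$

The right side is at most $|B|$ when $|B|<t$. The left side is at least $k$ when $|B|\ge t$, because $\mu\binom t\ell\ge t+1$. So eqns (2) and (3) hold.

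In each case, eqn (8) gives the stated bounds. □

## 3. THE NECESSARY FAN-IN OF SMNNs

Now let $F$ be any Boolean network in which some pattern $U$ has exact capacity $t$. Self-connections are allowed, and trajectories outside the ball need not reach $O$. We use only two consequences of Definition 1.

First, $X$ reaches $U$ if and only if $F(X)$ does. Hence, for all $A$,

$$|G(A)|\le t\iff|A|\le t. \tag{11}$$

Second, a trajectory in the ball cannot keep exactly $j\ge1$ errors forever. Hence

$$\text{for every }1\le j\le t\text{ there is a set }Z\text{ with }|Z|=j\text{ and }|G(Z)|\ne j. \tag{12}$$

### A. Fixed Capacity

**THEOREM 2.** *For every $t\ge3$ there is $c_t>0$ such that, if $n\ge2t$ and some pattern has exact capacity $t$ in a Boolean network, then*

$$\sum_{i=1}^nD_i^{\,\ell}\ge c_tn^\ell .$$

*Consequently $D\ge c_t^{1/\ell}n^{1-1/\ell}$ and $LD^{\ell-1}\ge c_tn^\ell$.*

*Proof.* By eqn (12), choose a neuron $a$ with $|G(\{a\})|\ne1$. For $A\subseteq[n]\setminus\{a\}$, write $G_a(A)=G(A\cup\{a\})$.

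By Ramsey's theorem there is $\rho=\rho(t)\ge t$ with the following property. If the subsets of size less than $\ell$ of a $\rho$-set are coloured with $t+1$ colours, then within some $t$-subset the colour depends only on the size. The map $F$ is not constant, so $\sum D_i^\ell\ge1$. By decreasing $c_t$, we may therefore assume $n>2\rho$.

Suppose that $\sum D_i^\ell<cn^\ell$, so that $D<c^{1/\ell}n$. Draw $\rho$ neurons uniformly without replacement from $[n]\setminus\{a\}$, and let $Y$ be the resulting set. Consider two events:

(i) Some neuron reads at least $\ell$ members of $Y$.

(ii) For some $Z\subseteq Y$ with $|Z|<\ell$, a member of $G_a(Z)$ reads a member of $Y\setminus Z$.

The first has probability at most $\binom\rho\ell\sum_i(2D_i/n)^\ell\le2^{\rho+\ell}c$. For the second, condition on the draws forming $Z$. By eqn (11), $G_a(Z)$ has at most $t$ members, which together read at most $tD$ neurons. A specified further draw is among these with probability at most $2tD/n$. Thus (ii) has probability at most $2^{\rho+1}\rho tc^{1/\ell}$. If $c$ is small enough in terms of $t$, we can fix $Y$ for which neither event occurs.

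For $Z\subseteq Y$ with $|Z|<\ell$, define

$$m(Z)=|\{i\in G_a(Z):I_i\cap Y=Z\}|\in\{0,\dots,t\}.$$

We claim that, for all $A\subseteq Y$,

$$|G_a(A)|=\sum_{Z\subseteq A,\ |Z|<\ell}m(Z). \tag{13}$$

Every neuron counted on the right belongs to $G_a(A)$ and is counted once. Conversely, let $i\in G_a(A)$ and put $Z=I_i\cap A$. Then $i\in G_a(Z)$, and $|Z|<\ell$ because (i) fails. Since (ii) fails, $I_i\cap Y=Z$. This proves eqn (13).

Choose a $t$-subset of $Y$ within which $m(Z)=m_{|Z|}$ depends only on $|Z|$. Eqns (11) and (13) give $m_0=|G(\{a\})|\ne1$ and

$$\sum_{j<\ell}m_j\binom{t-1}{j}\le t<\sum_{j<\ell}m_j\binom tj .$$

If $2\le j<\ell$, then $t\ge5$ and $j\le t-3$, so $\binom{t-1}j\ge\binom{t-1}2>t$. The coefficients are nonnegative integers, so $m_j=0$ for these $j$. We are left with

$$m_0+m_1(t-1)\le t<m_0+m_1t .$$

This excludes $m_1=0$. It also excludes $m_1\ge2$, because $2(t-1)>t$. Hence $m_1=1$, and then $m_0=1$, a contradiction. □

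Theorems 1 and 2 together give the following result.

**COROLLARY 1.** *Fix $t\ge3$, let $n\to\infty$, and let $d(U)\ge2t+3$. The least fan-in of a Boolean SMNN of $U$ with capacity $t$ is $\Theta(\sqrt n)$ for $t=3$ and $\Theta(n^{1-1/(t-2)})$ for $t\ge4$. The least fan-in of a SMNN lies between this order and $O(n^{1-1/t})$.*

### B. Growing Capacity

The Ramsey constant makes Theorem 2 too weak when $t$ grows quickly with $n$. In that range we show that, on a subcube of which each neuron reads little, $|G(A)|$ takes few values on the two layers $|A|=t$ and $|A|=t+1$. Congruences then carry this information from both layers down to a common one.

The first lemma is a form of the lemma of Hegedűs (2010), and we include its short proof. Using primes to constrain a polynomial with few values is also the method of von zur Gathen and Roche (1997).

**LEMMA 1.** *Let $q$ be prime. Let $f$ be a polynomial in $2q-1$ variables with integer coefficients and degree less than $q$. If $f$ vanishes at all binary points of weight $q$, then $q$ divides $f(0,\dots,0)$.*

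*Proof.* Reduce $f$ to a multilinear polynomial and sum it over the points of weight $q$. A monomial of degree $j$ is counted

$$\binom{2q-1-j}{q-1}=\frac{(q+1-j)(q+2-j)\cdots(2q-1-j)}{(q-1)!}$$

times. This number is divisible by $q$ for $1\le j<q$, but not for $j=0$. Since the sum is zero, $q$ divides the constant term. □

We also need a known result on primes, obtainable by the circle method. The number of integer pairs $(a,b)\in[0.60t,0.61t]\times[0.25t,0.26t]$ for which $a$, $b$ and $a+b+1$ are all prime is

$$(\mathfrak S+o(1))\frac{10^{-4}t^2}{(\ln t)^3},\qquad \mathfrak S=\prod_{q\text{ prime}}\left(1+\frac1{(q-1)^3}\right)>0. \tag{14}$$

This is Corollary 1.7 of Green and Tao (2010), in the form of their equation (1.8), for the three forms $a$, $b$, $a+b+1$.

**THEOREM 3.** *There is an absolute constant $t_0$ such that, if $t_0\le t\le n/2$ and some pattern has exact capacity $t$ in a Boolean network, then*

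$$D\ge\frac{n^{1-11/\sqrt t}}{120\sqrt t}.$$

*Proof.* We take $t$ sufficiently large throughout. By eqn (14), choose primes

$$q_1\in[0.60t,0.61t],\qquad q_2\in[0.25t,0.26t],\qquad p=q_1+q_2+1 .$$

Then $0.85t<p\le t-1$. By eqn (12), fix a set $Z$ with

$$|Z|=t+1-p,\qquad|G(Z)|\ne t+1-p. \tag{15}$$

Note that $n-|Z|\ge\max(2p,n/2)$. Put $w=\lfloor\sqrt t/11\rfloor$, so that $24w^2<q_2$.

We claim that every $Y\subseteq[n]\setminus Z$ of size $2p$ meets some $I_i$ in more than $w$ elements. Suppose that some $Y$ does not, and define

$$P(A)=|G(Z\cup A)|\qquad(A\subseteq Y).$$

This is a sum of Boolean functions of at most $w$ variables each. It is therefore a polynomial in the indicator vector of $A$, with integer coefficients and degree at most $w$. By eqn (11), $P(A)\le t$ precisely when $|A|\le p-1$.

(1) *The case of $|A|=p$.* Delete a uniformly random element of $A$. A member of $G(Z\cup A)$ reads that element with probability at most $w/p$, and otherwise it still responds. Hence $t\ge P(A)(1-w/p)$. Since $p-w\ge t/2$, we obtain

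$$t<P(A)\le t+2w. \tag{16}$$

(2) *The case of $|A|=p-1$.* Choose $x\in A$ uniformly. Independently, choose a uniform ordered pair of distinct elements $u,v\in Y\setminus A$. Put

$$C_u=G(Z\cup A\cup\{u\}),\quad C_v=G(Z\cup A\cup\{v\}),\quad A'=(A\setminus\{x\})\cup\{u,v\}.$$

By eqn (16), each of $|C_u|$, $|C_v|$ and $P(A')$ lies in $(t,t+2w]$.

Given $u$, a fixed member of $C_u$ reads $v$ with probability at most $w/p$, and reads $x$ with probability at most $w/(p-1)$. Since $t+2w\le2(p-1)$, the expected number of members of $C_u$ reading $v$ is at most $2w$, and so is the expected number reading $x$. The same holds for $C_v$, with $u$ in place of $v$.

A member of $C_u\cap C_v$ that does not read $v$ belongs to $G(Z\cup A)$. Thus $\mathbb E|C_u\cap C_v|\le P(A)+2w$. A member of $C_u$ reading neither $v$ nor $x$ responds to $Z\cup A'$, and so does a member of $C_v$ reading neither $u$ nor $x$. Therefore

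$$t+2w\ge\mathbb EP(A')\ge\mathbb E|C_u\cup C_v|-8w\ge2(t+1)-P(A)-10w,$$

which gives

$$t-12w<P(A)\le t. \tag{17}$$

(3) *Descent to the empty set.* Let $q$ be prime, with $s\ge0$ and $s+q\le p$. Suppose that the values of $P$ on the $(s+q)$-subsets of $Y$ lie in a set $\mathcal B$ of integers with $|\mathcal B|w<q$. Then, for every $s$-subset $A$ of $Y$,

$$P(A)\equiv b\pmod q\quad\text{for some }b\in\mathcal B. \tag{18}$$

Indeed, set the variables of $A$ to one, leave $2q-1$ other variables of $Y$ free, set the rest to zero, and apply Lemma 1 to $\prod_{b\in\mathcal B}(P-b)$.

First take $s=0$ and $q=p$. By eqn (16), $P(\varnothing)\equiv\alpha\pmod p$ for some integer $\alpha$ with $t<\alpha\le t+2w$. As $0\le P(\varnothing)\le t<\alpha<2p$, it follows that

$$P(\varnothing)=\alpha-p. \tag{19}$$

Next take $s=q_2$ and $q=q_1$. By eqn (17), the value of $P$ on any $q_2$-subset is congruent modulo $q_1$ to an integer $\beta\in(t-12w,t]$. That value lies in $[0,t]$, whereas $\beta+q_1>t$ and $\beta-2q_1<0$. So it equals $\beta$ or $\beta-q_1$. Hence $P$ takes at most $24w$ values on the $q_2$-subsets.

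We may now take $s=0$ and $q=q_2$. For some integer $\beta\in(t-12w,t]$, we get $P(\varnothing)\equiv\beta$ or $\beta-q_1\pmod{q_2}$. Together with eqn (19) and $p=q_1+q_2+1$, this gives

$$\alpha-1-\beta\equiv q_1\ \text{ or }\ 0\pmod{q_2}.$$

Here $0\le\alpha-1-\beta<14w<0.08t$, while the least nonnegative residue of $q_1$ is $q_1-2q_2\in[0.08t,0.11t]$. Thus $\alpha-1=\beta$. Since $\alpha>t\ge\beta$, we have $\alpha=t+1$. Eqn (19) now says $|G(Z)|=t+1-p$, contrary to eqn (15). This proves the claim.

Finally, put $r=w+1>\sqrt t/11$ and choose $Y$ uniformly among the $2p$-subsets of $[n]\setminus Z$. By the claim and the union bound,

$$1\le\sum_i\binom{D_i}{r}\left(\frac{2p}{n-|Z|}\right)^r\le n\left(\frac{4etD}{rn}\right)^r .$$

Hence $D\ge rn^{1-1/r}/(4et)$. As $44e<120$, the theorem follows. □

**COROLLARY 2.** *There is an absolute constant $c>0$ such that every Boolean network with a pattern of exact capacity $t$, where $3\le t\le n/2$, has $D\ge c\sqrt n$. In particular, this holds for every Boolean network that classifies density perfectly on an odd number $n\ge7$ of neurons.*

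*Proof.* We may assume $t_0\ge44^2$. Theorem 2 covers the finitely many values $t<t_0$, because $\ell\ge2$. For $t_0\le t<(\ln n)^2$, Theorem 3 gives $D\ge n^{3/4}/(120\ln n)\ge\sqrt n/480$. For the remaining $t$, it gives

$$D\ge\frac{e^{-11}n}{120\sqrt t}\ge\frac{e^{-11}\sqrt n}{120}.$$

In a perfect density classifier, the all-one pattern has exact capacity $(n-1)/2$. □

## 4. THE BIOLOGICAL DISCUSSION OF SPARSE SMNNs

The lower bounds assume nothing about the weights, the learning rule or the retrieval time. They also cover neurons with arbitrary nonlinear processing of their inputs, provided that each neuron has only two states. We discuss two consequences within this model.

### A. The Cost of a Sharp Boundary

For a single pattern, correction alone needs no synapses, since the constant map to $U$ corrects everything. The wiring is needed to separate $t$ errors from $t+1$.

The proof of Theorem 2 explains why this cost first appears at $t=3$. When one erroneous neuron tests the others through sparse connections, it can only multiply the number of widely scattered errors by an integer. Doubling them is safe when $2(t-1)\le t$, that is, when $t\le2$. Beyond this point, neurons must read several scattered errors jointly. If $t\to\infty$ with $t=n^{o(1)}$, Theorem 3 gives $D\ge n^{1-o(1)}$. In that range, the fan-in $n-1$ of Ma's Hebbian network has the best possible exponent.

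### B. Few Synapses Require Hubs

For fixed $t$ and $d(U)\ge2t+3$, Theorem 1(a) with $m=10t$ gives a SMNN with only $O(n)$ synapses. For fixed $t\ge3$, Theorem 2 shows that every network this sparse contains a neuron reading a fixed fraction of all the neurons. The largest fan-in can be reduced only as far as the inequality $LD^{\ell-1}\ge c_tn^\ell$ allows. For arbitrary Boolean neurons, Theorem 1(c) attains this trade-off up to constant factors, from $D$ of order $n$ down to $D$ of order $n^{1-1/\ell}$.

## 5. CONCLUSION

For patterns of weight at least $2t+3$, a SMNN can have bounded fan-in when its capacity is one or two. Every capacity from three to $n/2$ requires fan-in at least $c\sqrt n$, and so does perfect density classification. For fixed $t\ge4$ and the same patterns, the optimal order with arbitrary Boolean neurons is $n^{1-1/(t-2)}$, and threshold neurons attain $n^{1-1/t}$. We have not determined the exact exponent for threshold neurons when $t\ge3$, nor the optimal order when $t$ is proportional to $n$. The lower bounds apply to symmetric networks, but our constructions use asymmetric weights.

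## REFERENCES

Balbi, P. P., Perrot, K., Rolland, M., & Ruivo, E. (2026). Non-trivial automata networks do exist that solve the global majority problem with the local majority rule. arXiv:2603.19472.

Capcarrère, M. S., & Sipper, M. (2001). Necessary conditions for density classification by cellular automata. *Physical Review E*, 64, 036113.

Chaudhuri, R., & Fiete, I. (2019). Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. *Advances in Neural Information Processing Systems*, 32.

von zur Gathen, J., & Roche, J. R. (1997). Polynomials with two values. *Combinatorica*, 17, 345–362.

Green, B., & Tao, T. (2010). Linear equations in primes. *Annals of Mathematics*, 171, 1753–1850.

Hegedűs, G. (2010). Balancing sets of vectors. *Studia Scientiarum Mathematicarum Hungarica*, 47, 333–349.

Hrubeš, P., Natarajan Ramamoorthy, S., Rao, A., & Yehudayoff, A. (2019). Lower bounds on balancing sets and depth-2 threshold circuits. *Proceedings of ICALP 2019*.

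Komlós, J., & Paturi, R. (1993). Effect of connectivity in an associative memory model. *Journal of Computer and System Sciences*, 47, 350–373.

Kulikov, A. S., & Podolskii, V. V. (2017). Computing majority by constant depth majority circuits with low fan-in gates. *Proceedings of STACS 2017*. arXiv:1610.02686.

Land, M., & Belew, R. K. (1995). No perfect two-state cellular automata for density classification exists. *Physical Review Letters*, 74, 5148–5150.

Ma, J. (1997). Simplex memory neural networks. *Neural Networks*, 10, 25–29.
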